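\documentclass[11pt]{article}

\usepackage[a4paper,margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\z}{\mathbf{z}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{Gaussian Approximation of Moment-Adjusted Stochastic Gradients\\ via Elementary Convolution Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantifying the uncertainty of a stochastic optimization method calls for the law of its trajectory. Liang and Su showed that $T$ steps of moment-adjusted stochastic gradient descent, with mini-batches of size $n$, lie within order $\sqrt{T/n}$ of a discretized diffusion in total variation. They assume that the standardized gradient noise has bounded relative entropy to the Gaussian and bounded moments of order $4+\delta$. Their proof rests on a sharp entropic central limit theorem, and through it on Fourier-analytic local limit theorems. This paper gives a short, self-contained proof that uses no limit theorem, no Fourier transform and no truncation. The ingredients are the pigeonhole principle, the variance of a sample mean and Taylor's formula. The resulting bound has no remainder term and needs only four moments.
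\end{abstract}

\section{Introduction}

An estimate computed by a stochastic algorithm is random, and attaching confidence to it requires knowing its distribution. Let $\ell(\theta,z)$ be a loss function with parameter $\theta\in\R^p$, let $\z\sim P$ be a data point, and write
\begin{align*}
\bb(\theta)\triangleq\E\nabla_\theta\ell(\theta,\z),\qquad
\V(\theta)\triangleq\left\{\Cov[\nabla_\theta\ell(\theta,\z)]\right\}^{1/2},
\end{align*}
with $\V(\theta)$ invertible. To optimize the population landscape $\E\ell(\theta,\z)$, \citet{LS} introduced moment-adjusted stochastic gradient descent (MasGrad) and compared it with a Gaussian recursion:
\begin{align}
\text{MasGrad:}\quad \theta_{t+1}&=\theta_t-\eta\V(\theta_t)^{-1}\widehat{\E}_n\nabla_\theta\ell(\theta_t,\z), \label{eq:masgrad}\\
\text{Discretized diffusion:}\quad \xi_{t+1}&=\xi_t-\eta\V(\xi_t)^{-1}\bb(\xi_t)+\sqrt{2\beta^{-1}\eta}\,\mathbf{g}_t. \label{eq:diffusion}
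\end{align}
The average $\widehat{\E}_n$ is over a fresh mini-batch of $n$ independent draws from $P$, the step-size is $\eta>0$, $\beta=2n/\eta$, and the $\mathbf{g}_t\sim\mathcal N(0,I_p)$ are independent.

Their main theorem \citep[Thm.~3.1]{LS} bounds the total variation distance between the two trajectories, up to time $T$, by
\begin{align}
\label{eq:original}
C\sqrt{\frac Tn+o\left(\frac{T(\log n)^{(p-4-\delta)/2}}{n^{1+\delta/2}}\right)}
\end{align}
under an entropy condition and a $(4+\delta)$-th moment condition. Nearly all the work in their proof is done by one citation, the entropic Central Limit Theorem (CLT) of \citet{BCG13}. Our aim is to prove the whole theorem from first principles.

\subsection{Motivation}

A single step of \eqref{eq:masgrad} typically differs from a step of \eqref{eq:diffusion} by order $n^{-1/2}$ in total variation, and summing these errors gives only $T/\sqrt n$. To reach $\sqrt{T/n}$ one needs a squared distance that is $O(1/n)$ for one step and adds up along a Markov chain. Two observations make such a bound elementary.

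First, the squared Hellinger distance can play this role, and it is more forgiving than relative entropy. A perturbation of mass $\epsilon$ costs $O(\epsilon)$ wherever the mass is placed, whereas its cost in relative entropy can be arbitrarily large. It is therefore enough to write the density of a mini-batch sum as a Gaussian, plus an explicit correction, plus a remainder of $L^1$ norm $O(1/n)$. Nothing has to be known about the tails or the peaks of the remainder.

Second, the $L^1$ norm is submultiplicative under convolution. The remainder involves six derivatives of a convolution power, but the power can be cut into six blocks that carry one derivative each. Everything then reduces to one first-order fact: a bounded translation changes the law of a sum of $m$ terms by $O(m^{-1/2})$.

\paragraph{Notations}
We write $\|v\|$ for the Euclidean norm, $[T]=\{0,\dots,T\}$, $\mu(\cdot)$ for the law of a random element, and $D_{\rm KL}$ for relative entropy. The total variation norm of a finite signed measure $\sigma$ is $\|\sigma\|_1=|\sigma|(\R^p)$. \emph{Products and powers of measures always denote convolutions}, so $\|\sigma\sigma'\|_1\le\|\sigma\|_1\|\sigma'\|_1$. The point mass at $h$ is $\tau_h$, and $1=\tau_0$. For real $s>0$, the law $G^s=\mathcal N(0,sI_p)$ has density $\varphi_s$, and we omit $s$ when $s=1$. For laws $\nu,\nu'$ with densities $f,f'$, let $D_{\rm TV}(\nu,\nu')=\frac12\|\nu-\nu'\|_1$ and
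\begin{align*}
H^2(\nu,\nu')\triangleq\int\big(\sqrt f-\sqrt{f'}\big)^2=2-2\int\sqrt{ff'}.
\end{align*}
By Cauchy--Schwarz, $D_{\rm TV}\le H$. The letter $\alpha$ denotes a multi-index. The constant $C$ may change from line to line, and depends only on $p$ and the constants $D_1,D_2$ of Section~\ref{sec:inference}.

\subsection{Contributions and Organization}

\noindent\textbf{Inference.}\quad Under the assumptions of Liang and Su, we prove \eqref{eq:original} with the $o(\cdot)$ term deleted, for all $n$, $T$ and $\eta$. The value $\delta=0$ is allowed. The statement is Thm.~\ref{thm:main}.

\smallskip
\noindent\textbf{Method.}\quad Section~\ref{sec:one-step} replaces the entropic CLT by a smoothing estimate and a one-step Hellinger bound, both uniform over the admissible noise laws. Appendix~\ref{sec:proof} contains the complete proof. The literature is cited for credit only, and no step relies on it.

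\section{Relations to the Literature}

The setting, the assumptions and the plan of accumulating a one-step bound along the chain are those of \citet{LS}. Their one-step bound is Theorem~6.1 of \citet{BCG13}, an asymptotic expansion for a fixed law that sharpens the theorem of \citet{Barron}.\footnote{Numbered results in papers refer to the arXiv versions.} Its proof truncates the density, applies Edgeworth-type local limit theorems with non-uniform remainders, and treats the tails by moderate deviations. In dimension one, \citet{BCG14} prove a bound that is uniform over laws with bounded entropic distance and fourth moment, using density decompositions and estimates for characteristic functions and their derivatives. Their Proposition~3.1 already has the feature we exploit: the Edgeworth correction enters squared, and the remainder enters linearly. Our inequality \eqref{eq:pointwise} is a Hellinger counterpart of it.

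Shorter proofs of the $1/n$ entropic rate are known under a Poincar\'e inequality \citep{ABBN,JB,DWX,Maitre}. That hypothesis forces exponential tails, so it does not cover the present setting. \citet{AM} bound the Hellinger distance in dimension one by Stein's method, assuming square-integrable score functions.

Edgeworth expansions in total variation are classical \citep[Thm.~19.5]{BR}, with Fourier-analytic proofs. The closest work in method is that of \citet{BC} and \citet{BCP}, who obtain such expansions without Fourier analysis. They start from a local lower bound on the law by Lebesgue measure and regularize with a finite-dimensional Malliavin calculus. Proposition~\ref{prop:smooth} takes the place of both the lower bound and the calculus.

Several of our devices are borrowed. Identity \eqref{eq:bergstrom} is the expansion of \citet{Bergstrom} to first order, an iteration of the replacement argument of \citet{Lindeberg}. The use of overlapping translates to obtain approximate translation invariance comes from the coupling of \citet{Mineka}; see \citet{SW}, and see \citet{Xia} for a related approach to the one-dimensional CLT in total variation. Lemma~\ref{lem:reweight}, which lets us avoid a coupling, is a special case of Lemma~4.2 of \citet{Roos}. Lemma~\ref{lem:overlap} combines the inequality of \citet{BH} with the pigeonhole argument behind Poincar\'e recurrence. Multiplying Hellinger affinities goes back to \citet{Kakutani}. Our contribution is to assemble these into a proof that is elementary and uniform in the noise law. We have not found this argument in the literature.

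\section{Statistical Inference via Hellinger Distance}
\label{sec:inference}

We use the two conditions of Liang and Su on a random vector $X\in\R^p$, except that $\delta$ may vanish.
\begin{enumerate}[label={\bf (A.\arabic*)},leftmargin=*]
\item Entropy: $D_{\rm KL}(\mu(X)\,\|\,G)<D_1$.
\item Moments: $\E\|X\|^{4+\delta}<D_2$ for some $\delta\ge0$.
\end{enumerate}
They are imposed on the standardized gradient noise
\begin{align}
\label{eq:noise}
X(\theta)\triangleq\V(\theta)^{-1}\left[\nabla_\theta\ell(\theta,\z)-\bb(\theta)\right],
\end{align}
which has mean zero and covariance $I_p$. For such a vector $\E\|X\|^2=p\ge1$, so Jensen's inequality and (A.2) give
\begin{align}
\label{eq:fourth}
p^2\le\E\|X\|^4\le\E\|X\|^{4+\delta}<D_2.
\end{align}

\begin{thm}[Gaussian approximation of the trajectory]
\label{thm:main}
Suppose that $X(\theta)$ satisfies {\bf(A.1)} and {\bf(A.2)} for every $\theta$, with the same constants $D_1,D_2$. Start \eqref{eq:masgrad} and \eqref{eq:diffusion} from $\theta_0=\xi_0$. Then for all integers $n,T\ge1$ and all $\eta>0$,
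\begin{align*}
D_{\rm TV}\big(\mu(\theta_t,t\in[T]),\,\mu(\xi_t,t\in[T])\big)\le C\sqrt{\frac Tn},
\end{align*}
where $C$ depends only on $D_1$ and $D_2$.
\end{thm}

\begin{remark}
This contains \eqref{eq:original}. Total variation cannot increase under a measurable map, so the bound also holds for the last iterate and for any other statistic of the path. The inference claims in the convex and non-convex theorems of \citet[Thms.~4.1 and~5.1]{LS} follow by substituting their choices of $T$ and $n$.
\end{remark}

\section{Smoothing and One-Step Approximation}
\label{sec:one-step}

This section concerns sums of independent random vectors with a common law $F$. The first proposition says that a long sum nearly annihilates any signed measure of total mass zero.

\begin{proposition}[Smoothing]
\label{prop:smooth}
Let $F$ be a law with $D_{\rm KL}(F\,\|\,G)<D_1$. For every integer $m\ge0$ and every finite signed measure $\sigma$ with $\sigma(\R^p)=0$,
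\begin{align*}
\|F^m\sigma\|_1\le\frac{C}{\sqrt{m+1}}\int(1+\|h\|)\,|\sigma|(dh),
\end{align*}
where $C$ depends only on $p$ and $D_1$. In particular, the bound holds for $F=G$.
\end{proposition}

\begin{remark}
The reason is as follows. By pigeonhole, $F$ overlaps its translate by some fraction $h/k$ of any bounded vector $h$. Hence one summand can be shifted by $h/k$ by passing from one bounded reweighting of its law to another. By symmetry, a reweighting of one summand can be averaged over all $m$ summands, so its effect on the sum is $O(m^{-1/2})$.
\end{remark}

Applying this to $\sigma=F-G$ and to first derivatives of a Gaussian yields the one-step bound.

\begin{proposition}[Hellinger CLT]
\label{prop:clt}
Let $X\sim F$ have mean zero and covariance $I_p$, and satisfy {\bf(A.1)} and {\bf(A.2)}. Then for every $n\ge1$,
\begin{align*}
H^2(F^n,G^n)\le\frac Cn.
\end{align*}
\end{proposition}

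\section{Further Discussions}

Condition (A.1) is used only to ensure that the noise has a density $f$ with $\int\min(f,\varphi)\ge\kappa$ for a fixed $\kappa>0$. Thm.~\ref{thm:main} therefore holds under this weaker condition, with $C$ depending on $\kappa$ and $D_2$. On the other hand, the proof of Liang and Su passes through a relative entropy bound for the paths. That bound is not part of their theorem, and we do not reprove it.

The factorial in Lemma~\ref{lem:overlap} keeps the proof short but makes $C$ doubly exponential in $D_1$. It can be avoided in a few more lines. With $K$ as in that lemma, call $u$ \emph{good} if $\int\min\{f(x),f(x+u)\}\,dx>K^{-2}$. By continuity of translation in $L^1$, the good vectors form an open symmetric set $U$ containing $0$. The proof of the lemma shows that among any $K$ points of the unit ball, two differ by a good vector. A maximal subset of the ball with no good difference between distinct points thus has fewer than $K$ points, and the translates of $U$ by these points cover the ball. Since the ball is connected, $0$ is joined to any of its points $h$ by a chain of distinct translates in which neighbours intersect. So $h$ is a sum of at most $2K$ good vectors, and $2K$ can replace $K!$ in the proof of Proposition~\ref{prop:smooth}. The constant there becomes $C(p)e^{2D_1}$. It enters Proposition~\ref{prop:clt} to at most the sixth power, so Thm.~\ref{thm:main} holds with $C=C(D_2)e^{6D_1}$.

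\begin{thebibliography}{99}
\small
\setlength{\itemsep}{0pt}

\bibitem[Artstein et~al.(2004)]{ABBN}
S.~Artstein, K.~Ball, F.~Barthe and A.~Naor. On the rate of convergence in the entropic central limit theorem. \emph{Probab. Theory Related Fields}, 129:381--390, 2004.

\bibitem[Austern and Mackey(2024)]{AM}
M.~Austern and L.~Mackey. Bounding Hellinger distance with Stein's method. arXiv:2411.04322, 2024.

\bibitem[Bally and Caramellino(2016)]{BC}
V.~Bally and L.~Caramellino. Asymptotic development for the CLT in total variation distance. \emph{Bernoulli}, 22:2442--2485, 2016. arXiv:1407.0896.

\bibitem[Bally et~al.(2016)]{BCP}
V.~Bally, L.~Caramellino and G.~Poly. Convergence in distribution norms in the CLT for non identical distributed random variables. arXiv:1606.01629, 2016.

\bibitem[Barron(1986)]{Barron}
A.~R. Barron. Entropy and the central limit theorem. \emph{Ann. Probab.}, 14:336--342, 1986.

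\bibitem[Bergstr\"om(1951)]{Bergstrom}
H.~Bergstr\"om. On asymptotic expansions of probability functions. \emph{Skand. Aktuarietidskr.}, 34:1--34, 1951.

\bibitem[Bhattacharya and Ranga~Rao(1976)]{BR}
R.~N. Bhattacharya and R.~Ranga~Rao. \emph{Normal Approximation and Asymptotic Expansions}. Wiley, 1976.

\bibitem[Bobkov et~al.(2013)]{BCG13}
S.~G. Bobkov, G.~P. Chistyakov and F.~G\"otze. Rate of convergence and Edgeworth-type expansion in the entropic central limit theorem. \emph{Ann. Probab.}, 41:2479--2512, 2013. arXiv:1104.3994.

\bibitem[Bobkov et~al.(2014)]{BCG14}
S.~G. Bobkov, G.~P. Chistyakov and F.~G\"otze. Berry--Esseen bounds in the entropic central limit theorem. \emph{Probab. Theory Related Fields}, 159:435--478, 2014. arXiv:1105.4119.

\bibitem[Bretagnolle and Huber(1979)]{BH}
J.~Bretagnolle and C.~Huber. Estimation des densit\'es: risque minimax. \emph{Z. Wahrsch. Verw. Gebiete}, 47:119--137, 1979.

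\bibitem[Deng et~al.(2026)]{DWX}
C.-S. Deng, L.~Wang and L.~Xu. Quantitative bounds for high dimensional entropic CLT. arXiv:2604.05861, 2026.

\bibitem[Johnson and Barron(2004)]{JB}
O.~Johnson and A.~Barron. Fisher information inequalities and the central limit theorem. \emph{Probab. Theory Related Fields}, 129:391--409, 2004.

\bibitem[Kakutani(1948)]{Kakutani}
S.~Kakutani. On equivalence of infinite product measures. \emph{Ann. of Math.}, 49:214--224, 1948.

\bibitem[Liang and Su(2019)]{LS}
T.~Liang and W.~J. Su. Statistical inference for the population landscape via moment-adjusted stochastic gradients. \emph{J. R. Stat. Soc. Ser. B}, 81:431--456, 2019. arXiv:1712.07519.

\bibitem[Lindeberg(1922)]{Lindeberg}
J.~W. Lindeberg. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. \emph{Math. Z.}, 15:211--225, 1922.

\bibitem[Maitre(2026)]{Maitre}
T.~Maitre. A dimension-free bound for the entropic central limit theorem. arXiv:2612.22618, 2026.

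\bibitem[Mineka(1973)]{Mineka}
J.~Mineka. A criterion for tail events for sums of independent random variables. \emph{Z. Wahrsch. Verw. Gebiete}, 25:163--170, 1973.

\bibitem[Roos(2010)]{Roos}
B.~Roos. Closeness of convolutions of probability measures. \emph{Bernoulli}, 16:23--50, 2010. arXiv:0811.0622.

\bibitem[Schilling and Wang(2011)]{SW}
R.~L. Schilling and J.~Wang. On the coupling property of L\'evy processes. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 47:1147--1159, 2011. arXiv:1006.5288.

\bibitem[Xia(2016)]{Xia}
A.~Xia. A dichotomy for CLT in total variation. arXiv:1606.05700, 2016.

\end{thebibliography}

\appendix

\section{Technical Proofs}
\label{sec:proof}

\subsection{Proof of the Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $F_\theta$ be the law of $X(\theta)$, and put $a(\theta)=\theta-\eta\V(\theta)^{-1}\bb(\theta)$. Since $\sqrt{2\beta^{-1}\eta}=\eta/\sqrt n$, the two updates are
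\begin{align*}
\theta_{t+1}=a(\theta_t)-\frac\eta n\sum_{i=1}^nX_i(\theta_t),\qquad
\xi_{t+1}=a(\xi_t)-\frac\eta n\left(-\sqrt n\,\mathbf g_t\right),
\end{align*}
where $X_i$ is \eqref{eq:noise} evaluated at the $i$-th point of the mini-batch. The two transition laws from a state $\theta$ are thus the images of $F_\theta^n$ and $G^n$ under the same affine bijection, and such a map preserves $H$. Let $\pi(\theta,\cdot)$ and $\pi'(\theta,\cdot)$ be jointly measurable versions of their densities. By Proposition~\ref{prop:clt},
\begin{align*}
\int\sqrt{\pi(\theta,y)\pi'(\theta,y)}\,dy\ge\rho\triangleq\max\{0,1-C/n\}\qquad\text{for every }\theta.
\end{align*}
By conditioning, we may take the common initial point $y_0$ to be deterministic. Let $H_T$ be the Hellinger distance between the laws of $(\theta_1,\dots,\theta_T)$ and $(\xi_1,\dots,\xi_T)$. Integrating out $y_T,y_{T-1},\dots,y_1$ in turn gives
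\begin{align*}
1-\frac{H_T^2}{2}=\int\prod_{t=1}^T\sqrt{\pi(y_{t-1},y_t)\pi'(y_{t-1},y_t)}\;dy_T\cdots dy_1\ge\rho^T\ge1-\frac{CT}{n}.
\end{align*}
Hence $D_{\rm TV}\le H_T\le\sqrt{2CT/n}$. By \eqref{eq:fourth}, only finitely many dimensions $p$ are compatible with a given $D_2$, so the constant can be chosen to depend on $D_1,D_2$ alone.
\end{proof}

\subsection{Proof of Propositions}

The three lemmas used here are stated and proved in Appendix~\ref{sec:lemmas}.

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
The case $m=0$ is trivial, so let $m\ge1$ and put $\omega(h)=\|F^m(\tau_h-1)\|_1$. This function is subadditive, because $\tau_{h+h'}-1=\tau_h(\tau_{h'}-1)+(\tau_h-1)$.

Let $\|h\|\le1$, take $K$, $k$ and $R$ from Lemma~\ref{lem:overlap}, and set $u=h/k$. Then
\begin{align*}
F^m(\tau_u-1)=F^{m-1}(F-R)\tau_u+F^{m-1}(R\tau_u-F).
\end{align*}
Lemma~\ref{lem:reweight} applies to both $R$ and $R\tau_u$, so $\omega(u)\le2K/\sqrt m$. Therefore $\omega(h)\le k\,\omega(u)\le2K\cdot K!/\sqrt m$. Cutting an arbitrary $h\ne0$ into $\lceil\|h\|\rceil$ equal pieces gives $\omega(h)\le C(1+\|h\|)/\sqrt{m+1}$. Finally, $\sigma(\R^p)=0$ implies $\sigma=\int(\tau_h-1)\,\sigma(dh)$, and so $\|F^m\sigma\|_1\le\int\omega(h)\,|\sigma|(dh)$.
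\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:clt}]
Since $H^2\le2$, we may assume $n\ge3$. Put $\Delta=F-G$. Summation by parts in the telescoping identity $F^n-G^n=\sum_{j=0}^{n-1}G^jF^{n-1-j}\Delta$ gives
\begin{align}
\label{eq:bergstrom}
F^n=G^n+nG^{n-1}\Delta+\sum_{j=0}^{n-2}(j+1)\,G^jF^{n-2-j}\Delta^2.
\end{align}

\emph{Step 1: the sum has norm at most $C/n$.} Let $m=\lfloor(n-3)/12\rfloor$, so that $m+1\ge n/36$. By Proposition~\ref{prop:smooth}, the term $j=0$ satisfies
\begin{align*}
\|F^{n-2}\Delta^2\|_1\le\|F^m\Delta\|_1^2\le C/n.
\end{align*}
For $j\ge1$, set aside one factor $G$ of $G^jF^{n-2-j}$. Among the other $n-3$ factors, at least $6m$ equal the same law $A\in\{F,G\}$. Every sixth derivative of $GA^{6m}$ is a convolution of six blocks,
\begin{align*}
\partial_{i_1}\cdots\partial_{i_6}\big(GA^{6m}\big)=\prod_{l=1}^6\big(A^m\,\partial_{i_l}G^{1/6}\big).
\end{align*}
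Each $\partial_iG^{1/6}$ is a fixed signed measure with total mass zero and a finite first absolute moment. By Proposition~\ref{prop:smooth}, each block has norm at most $C/\sqrt n$. Lemma~\ref{lem:taylor}(a) now gives
\begin{align*}
\|G^jF^{n-2-j}\Delta^2\|_1\le\|GA^{6m}\Delta^2\|_1\le C/n^3.
\end{align*}
The weights $j+1$ add up to less than $n^2$, which completes this step.

\emph{Step 2: the linear term.} Define
\begin{align*}
w=-n\sum_{|\alpha|=3}\frac{\E X^\alpha}{\alpha!}\,\partial^\alpha\varphi_{n-1}.
\end{align*}
By scaling, the fourth derivatives of $\varphi_{n-1}$ have $L^1$ norm at most $C/n^2$. By Lemma~\ref{lem:taylor}(b), the density of $nG^{n-1}\Delta$ is therefore within $C/n$ of $w$ in $L^1$. Together with \eqref{eq:bergstrom} and Step~1, this shows that the density $f_n$ of $F^n$ satisfies
\begin{align}
\label{eq:expansion}
f_n=\varphi_n+w+r,\qquad\int|r|\le\frac Cn.
\end{align}
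Moreover $\varphi_{n-1}\le2^{p/2}\varphi_n$, and $\partial^\alpha\varphi/\varphi$ is a polynomial. Scaling again,
\begin{align}
\label{eq:correction}
\int\frac{w^2}{\varphi_n}\le Cn^2\sum_{|\alpha|=3}\int\frac{(\partial^\alpha\varphi_{n-1})^2}{\varphi_{n-1}}
=\frac{Cn^2}{(n-1)^3}\sum_{|\alpha|=3}\int\frac{(\partial^\alpha\varphi)^2}{\varphi}\le\frac Cn.
\end{align}

\emph{Step 3: passing to the Hellinger distance.} Let $d=|\sqrt{f_n}-\sqrt{\varphi_n}|$. Pointwise,
\begin{align}
\label{eq:pointwise}
d^2=\frac{d\,|w+r|}{\sqrt{f_n}+\sqrt{\varphi_n}}\le\frac{d\,|w|}{\sqrt{\varphi_n}}+|r|\le\frac{d^2}{2}+\frac{w^2}{2\varphi_n}+|r|.
\end{align}
Hence $H^2(F^n,G^n)\le\int w^2/\varphi_n+2\int|r|\le C/n$, by \eqref{eq:expansion} and \eqref{eq:correction}.
\end{proof}

\subsection{Proof of Lemmas}
\label{sec:lemmas}

\begin{lem}[Reweighting one summand]
\label{lem:reweight}
Let $F,R$ be laws on $\R^p$ with $R\le K^2F$ for some $K\ge1$. Then $\|F^{m-1}(R-F)\|_1\le K/\sqrt m$ for every $m\ge1$.
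\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:reweight}]
Let $X_1,\dots,X_m\sim F$ be independent, with sum $S$, and let $s=dR/dF$. Since $0\le s\le K^2$ and $\E s(X_1)=1$, the variance of $s(X_1)$ is at most $K^2$. For measurable $\psi$ with $|\psi|\le1$, symmetry and Cauchy--Schwarz give
\[
\int\psi\,d\big(F^{m-1}(R-F)\big)=\E\big[\psi(S)(s(X_1)-1)\big]
=\E\Big[\psi(S)\,\frac1m\sum_{i=1}^m(s(X_i)-1)\Big]\le\frac K{\sqrt m}.\qedhere
\]
\end{proof}

\begin{lem}[Overlap with a translate]
\label{lem:overlap}
There is an integer $K$, depending only on $p$ and $D_1$, with the following property. If $D_{\rm KL}(F\,\|\,G)<D_1$ and $\|h\|\le1$, then there are an integer $1\le k\le K!$ and a law $R$ such that
\begin{align*}
R\le K^2F\qquad\text{and}\qquad R\tau_{h/k}\le K^2F.
\end{align*}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
Let $f$ be the density of $F$, and let $q=\min(f,\varphi)$. Jensen's inequality and Cauchy--Schwarz give
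\begin{align*}
e^{-D_1}\le\Big(\int\sqrt{f\varphi}\Big)^2\le\int\min(f,\varphi)\int\max(f,\varphi)\le2\int q.
\end{align*}
Put $B=\int\sup_{\|v\|\le1}\varphi(x-v)\,dx<\infty$ and $K=\lceil2e^{D_1}(B+1)\rceil$. Consider the translates $q_i(x)=q(x-ih/K!)$ for $1\le i\le K$. Their masses add up to at least $B+1$, while $\int\max_iq_i\le B$. Also, pointwise,
\begin{align*}
\sum_iq_i\le\max_iq_i+\sum_{i<j}\min(q_i,q_j),
\end{align*}
as one sees by keeping only the pairs that contain a fixed maximizing index. So some pair $i<j$ has $\int\min(q_i,q_j)>K^{-2}$. The number $k=K!/(j-i)$ is an integer, and $q\le f$ yields
\begin{align*}
\int\min\{f(x),f(x+h/k)\}\,dx>K^{-2}.
\end{align*}
Let $R$ have density proportional to this integrand. That density is at most $K^2f(x)$ and at most $K^2f(x+h/k)$, which are the two claims.
\end{proof}

Call a signed measure $\Psi$ \emph{smooth} if it has a density whose derivatives of all orders $k\ge0$ are bounded and integrable, and put $N_k(\Psi)=\max_{|\alpha|=k}\|\partial^\alpha\Psi\|_1$. Each $G^s$ is smooth. If $\Psi$ is smooth and $\sigma$ is a finite signed measure, then $\Psi\sigma$ is smooth and $\partial^\alpha(\Psi\sigma)=(\partial^\alpha\Psi)\sigma$.

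\begin{lem}[Matching moments]
\label{lem:taylor}
Let $X\sim F$ have mean zero, covariance $I_p$ and $\E\|X\|^4\le D_2$, and put $\Delta=F-G$. For every smooth $\Psi$,
\begin{align*}
\text{\rm(a)}\quad\|\Psi\Delta^2\|_1\le CN_6(\Psi),\qquad\quad
\text{\rm(b)}\quad\Big\|\Psi\Delta+\sum_{|\alpha|=3}\frac{\E X^\alpha}{\alpha!}\,\partial^\alpha\Psi\Big\|_1\le CN_4(\Psi).
\end{align*}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:taylor}]
Taylor's formula with integral remainder and the translation invariance of the $L^1$ norm give, for $k\in\{3,4\}$,
\begin{align*}
\Big\|\Psi\tau_x-\sum_{|\alpha|<k}\frac{(-x)^\alpha}{\alpha!}\,\partial^\alpha\Psi\Big\|_1\le C\|x\|^kN_k(\Psi).
\end{align*}
Integrate the expression inside the norm against $\Delta(dx)$. We have $\int\|x\|^k\,|\Delta|(dx)\le C$, and $\int x^\alpha\,\Delta(dx)$ equals $0$ for $|\alpha|\le2$ and $\E X^\alpha$ for $|\alpha|=3$. The choice $k=4$ gives (b). The choice $k=3$ gives $\|\Psi\Delta\|_1\le CN_3(\Psi)$. Applying this last bound to $\Psi\Delta$, and then to the third derivatives of $\Psi$, we obtain $\|\Psi\Delta^2\|_1\le CN_3(\Psi\Delta)\le CN_6(\Psi)$, which is (a).
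\end{proof}

\end{document}
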